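\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\BB}{\mathcal B}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}

\title[A Multivariate Ballot Theorem]{A Multivariate Ballot Theorem via Optimal Transport and the Probability of Spurious Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multivariate stochastic dominance between two samples can be checked by optimal transport, and it is used to rank models that are scored on several metrics. How likely is one of two identical models to appear to dominate the other? With one metric and $n$ observations per model, the ballot theorem gives $1/(n+1)$. We find the leading term of the logarithm of this probability in every dimension $d\ge2$, for a class of laws that includes independent metrics and all nondegenerate Gaussian copulas. For these examples the probability in the plane is $\exp(-\Theta((\log n)^{7/2}))$. The exponent is an explicit weighted sum of squared mean matching errors, and a Gaussian correlation $\cos\vartheta$ multiplies it by $1-\vartheta\cot\vartheta$. For $d\geq 3$ the probability is $\exp(-(I+o(1))n^{1-2/d})$, where $I$ is, up to a dimensional factor, the best constant in a reverse Poincar\'e inequality for increasing utilities. Both results extend to almost dominance, in which a prescribed number of observations may violate the order.
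\end{abstract}

\maketitle

\section{Introduction}

A random vector dominates another in \emph{first order stochastic dominance} (FSD) if every agent with an increasing utility prefers it. In economics and in model benchmarking the comparison is made between samples. The weight of an observed dominance then depends on how often it would occur by chance.

For real-valued outcomes this is the ballot problem. Of two samples of size $n$ from one continuous law, the first dominates the second with probability $1/(n+1)$. The same counting gives the law of the one-sided Smirnov statistic \cite{GK} and underlies Galton's rank-order test \cite{Hodges}. Indices of almost FSD, which tolerate small violations, were developed in \cite{ABCM,BCM}.

Rioux, Nitsure, Rigotti, Greenewald and Mroueh \cite{Rioux} extended almost FSD to vectors. They use optimal transport (OT) with costs that vanish on ordered pairs, and apply the resulting violation ratio to language models. Other multivariate relaxations appear in \cite{MW,Light}. The limit theorem of \cite{Rioux} needs a fixed entropic regularization, under which the ratio no longer vanishes on dominated pairs in general. It therefore does not describe the event that one sample dominates the other.

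Without regularization, the order of the \emph{mean} violation is known from the theory of up-right matching \cite{Shor,LS,RT} and of non-Donsker empirical processes \cite{Dudley82,Han}. For independent metrics, concentration around this mean bounds the probability of dominance by $\exp(-c(\log n)^{3/2})$ in the plane and by $\exp(-cn^{1-2/d})$ for $d\ge3$. Related planar problems that involve only orthants have exponents of order $(\log n)^2$; see \cite{LiShao} for the Brownian sheet and \cite{CM} for the Bruhat order. We know of no earlier work that determines the order of the exponent for FSD in any dimension $d\ge2$.

This paper determines the exponent to leading order. For independent metrics our results give
\[
-\log\PP(\text{the first sample dominates the second})=
\begin{cases}
\log(n+1),&d=1,\\
(\frac18+o(1))\sum_{j\le n}\mathsf v_j^2\log\frac nj\asymp(\log n)^{7/2},&d=2,\\
(I+o(1))\,n^{1-2/d},&d\ge3.
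\end{cases}
\]
Here $\mathsf v_j$ is the mean violation between two planar samples of size $j$, and $I$ is given by a variational formula. Section~\ref{sec:OT} formulates the problem through OT, and Section~\ref{sec:typical} describes the typical violation. Section~\ref{sec:main} states the main theorems, which allow dependent metrics and almost dominance, and draws consequences for benchmarking.

\medskip\noindent\textbf{Notation.}
Inequalities between vectors are coordinatewise, $\one=(1,\dots,1)$, and $\partial_\one=\sum_i\partial_i$. An \emph{upper set} is a Borel set $U\subset\R^d$ such that $x\in U$ and $y\geq x$ imply $y\in U$. It is \emph{proper} if $U\ne\emptyset,\R^d$. Two sets are \emph{incomparable} if no point of one is comparable with a point of the other. Boxes are axis-parallel, and $E^\delta$ is the open Euclidean $\delta$-neighborhood of $E$. We put
\[
\alpha=1-\tfrac1d,\qquad g(q)=(q_1\cdots q_d)^{1/d}\quad(q\ge0),\qquad \phi(s)=e^s-1-s,\qquad \osc u=\sup u-\inf u.
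\]
Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Optimal transport and sample dominance}\label{sec:OT}

\subsection{The Ballot Problem in One Dimension}
Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. Suppose that $d=1$ and that $\mu=\nu$ is continuous. Read from the top, the pooled sample is a uniformly ordered list of $n$ votes for $X$ and $n$ votes for $Y$. The first sample dominates exactly when $Y$ never leads. The largest lead $S_n$ of $Y$ satisfies \cite{GK}
\begin{equation}\label{eq:GK}
\PP(S_n\le N)=1-\binom{2n}{n+N+1}\Big/\binom{2n}{n},\qquad N=0,1,\dots
\end{equation}
The proof reflects a lattice path, and so relies on the order being total.

\subsection{Multivariate Dominance and the Number of Violations}
On $\R^d$, write $\mu\succcurlyeq\nu$ if some coupling $(X,Y)$ of $(\mu,\nu)$ has $X\geq Y$ almost surely. Let $\OT_c(\mu,\nu)$ be the infimum of $\E c(X,Y)$ over couplings. Following \cite{Rioux}, call $c\ge0$ \emph{compatible} if it vanishes exactly on the ordered pairs $x\ge y$. An example is $\sum_ih(y_i-x_i)$, where $h\geq 0$ vanishes exactly on $(-\infty,0]$. Its OT cost is denoted $\OT_h$, and the unregularized violation ratio is $\varepsilon_h=\OT_h/\OT_{\bar h}$ with $\bar h(z)=h(z)+h(-z)$.

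The compatible cost $c_0(x,y)=1_{\{x\not\geq y\}}$ does not depend on the scales on which the metrics are recorded. We define
\[
S_n=n\,\OT_{c_0}(\hat\mu_n,\hat\nu_n),
\]
the least number of pairs that violate the order in a matching of the two samples. The next lemma is a form of Hall's theorem.

\begin{lemma}\label{lem:hall}
$S_n=n\sup_U(\hat\nu_n-\hat\mu_n)(U)$, where $U$ ranges over upper sets. For every compatible cost $c$, the events $\{S_n=0\}$, $\{\hat\mu_n\succcurlyeq\hat\nu_n\}$ and $\{\OT_c(\hat\mu_n,\hat\nu_n)=0\}$ coincide.
\end{lemma}

Our object is the multivariate counterpart of \eqref{eq:GK},
\[
p_n(N)=\PP(S_n\le N)\qquad\text{when }\nu=\mu.
\]
By Lemma~\ref{lem:hall}, $p_n(0)$ is the probability that the empirical violation ratio vanishes, whichever compatible cost is used. For $d\ge2$ it depends on the copula of $\mu$. We treat the following class.

\begin{definition}[Regular Laws]\label{def:reg}
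A law is regular if, after a nondecreasing transformation of each coordinate, it has a density $\rho=\chi e^{-W}$ on $\R^d$. Here $W(x)=\|x\|^p$ for some norm and some $p\ge1$, and $\chi$ is positive and continuous on $[-\infty,\infty]^d$.
\end{definition}

Such a transformation almost surely preserves $S_n$, so we take $\rho$ to be the density of $\mu$ unless stated otherwise. For $d=2$ we set
\begin{equation}\label{eq:kappa}
\kappa=\frac12\int_{\R^2}(\partial_1W\,\partial_2W)_+\,e^{-W}dx .
\end{equation}

\begin{example}[Examples of Regular Laws]\label{ex}
\textup{1)} Every law with a positive continuous density on $[0,1]^d$ is regular, with $W=\|\cdot\|_1$: apply the Laplace quantile function to each coordinate. This covers independent metrics with continuous laws. In the plane, $\kappa=1$.

\textup{2)} Every law with continuous marginals and a Gaussian copula with invertible correlation matrix $\Sigma$ is regular, with $W(x)=\frac12x^\top\Sigma^{-1}x$. In the plane, write the correlation as $\cos\vartheta$ with $\vartheta\in(0,\pi)$. Then $\kappa=\pi\,\E(Z_1Z_2)_+/\sin\vartheta$, where $Z_1,Z_2$ are standard normal with correlation $-\cos\vartheta$. Since $\pi\,\E(Z_1Z_2)_+=\sin\vartheta-\vartheta\cos\vartheta$, we get $\kappa=1-\vartheta\cot\vartheta>0$.
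\end{example}

\section{The Typical Size of the Empirical Violation}\label{sec:typical}

Let $\mathsf v_n=\E S_n/n$ when $\mu=\nu$ is uniform on $[0,1]^d$. We use two known estimates, valid for $n\geq2$:
\begin{equation}\label{eq:known}
\mathsf v_n\asymp n^{-1/2}(\log n)^{3/4}\quad(d=2),\qquad\qquad \mathsf v_n\le Cn^{-1/d}\quad(d\ge3).
\end{equation}
The first is the up-right matching theorem. Its lower bound is due to Shor \cite{Shor}, and its upper bound to Leighton and Shor \cite{LS} and to Rhee and Talagrand \cite{RT}. The second follows from \cite[Theorem 2.3]{Han}, because upper sets have $L^1$ bracketing entropy $O(\epsilon^{1-d})$ \cite[Theorem 8.3.2]{Dudley14}.

We need a local version of the mean violation. Let $\xi_\lambda$ be the difference of two independent Poisson processes with intensity function $\lambda$. For a signed measure $\xi$ and a Borel set $A$, put
\[
M(\xi,A)=\sup_U\xi(U\cap A),\qquad m_\lambda(A)=\E M(\xi_\lambda,A),\qquad m(t)=m_t([0,1]^d).
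\]
Adding a point changes $M$ by at most one. Hence $m$ is continuous, $m(t)\le t$, and $|m(n)-n\mathsf v_n|\le2\sqrt n$. In particular $m(t)\le Ct^\alpha$ for all $t>0$ when $d\ge3$.

\begin{lemma}[Scaling of the violation]\label{lem:scaling}\leavevmode
\begin{enumerate}
\item If $d=2$, then $m(st)/m(t)\to\sqrt s$ as $t\to\infty$, uniformly for bounded $s\ge0$.
\item If $d\ge3$, there is $c_d\in(0,\infty)$ with the following property. For every compact convex subset $E$ of a hyperplane with unit normal $\mathsf n\ge0$,
\[
\lim_{\delta\downarrow0}\limsup_{t\to\infty}\frac{m_t(E^\delta)}{t^\alpha}\le c_d\,g(\mathsf n)\,\mathcal H^{d-1}(E)\le\inf_{\delta>0}\liminf_{t\to\infty}\frac{m_t(E^\delta)}{t^\alpha}.
\]
\end{enumerate}
\end{lemma}

This lemma is a tool, and its proof in Appendix~\ref{pf:scaling} uses superadditivity in the manner of Hammersley \cite{Ham}. In the plane, the area element $g(\mathsf n)\,d\mathcal H^{d-1}$ is the one that governs longest monotone subsequences \cite{DZ}. For a related limit shape problem in higher dimension, see \cite{EP}.

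\section{Multivariate Ballot Theorems and Testing}\label{sec:main}

\subsection{The Probability of Dominance and of Almost Dominance}
We begin with two metrics.

\begin{theorem}[Ballot theorem in the plane]\label{thm:2}
Let $\mu$ be a regular law on $\R^2$. Let $N_n\ge0$ satisfy $\log(1+N_n)/\log n\to\gamma\in[0,\frac12)$. Then
\[
-\log p_n(N_n)=\frac\kappa8\sum_{n^{2\gamma}\le j\le n}\mathsf v_j^2\,\log\frac nj+o\big((\log n)^{7/2}\big),
\]
and the sum is of order $(\log n)^{7/2}$. In particular, if $\kappa>0$, then
\[
\PP(\hat\mu_n\succcurlyeq\hat\nu_n)=\exp\big(-\Theta((\log n)^{7/2})\big).
\]
\end{theorem}

For three or more metrics, let $\mathcal U$ be the cone of bounded, Lipschitz, nondecreasing functions on $\R^d$, and set
\[
G(u)=\int\rho^{1-1/d}\,(\partial_1u\cdots\partial_du)^{1/d}\,dx,\qquad u\in\mathcal U.
\]

\begin{theorem}[Ballot theorem in higher dimension]\label{thm:d}
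Let $\mu$ be a regular law on $\R^d$ with $d\ge3$. For every $\tau\ge0$,
\[
\lim_{n\to\infty}\frac{-\log p_n(\tau n^{1-1/d})}{n^{1-2/d}}=I(\tau):=\sup_{u\in\mathcal U}\big\{c_d\,G(u)-\tau\osc u-\var_\mu(u)\big\}.
\]
In particular, $\PP(\hat\mu_n\succcurlyeq\hat\nu_n)=\exp(-(I(0)+o(1))n^{1-2/d})$, where
\[
I(0)=\frac{c_d^2}4\sup_{u\in\mathcal U\text{ nonconstant}}\frac{G(u)^2}{\var_\mu(u)}\in(0,\infty).
\]
\end{theorem}

The mechanism resembles entropic repulsion of the free field \cite{BDZ}, from which we borrow the idea of paying for local fluctuations with a large-scale shift. Near the boundary of any upper set, the sampling noise contains many small violations. Dominance requires a surplus of $X$ points above that boundary which outweighs them. To bound $p_n$ from above, we perturb the level sets of one utility so that it collects these violations. To bound $p_n$ from below, we tilt the samples so as to cover all boundaries at once, and then fix the numbers of points in the cells of a partition. The few remaining violations are removed by placing points in the two extreme corners. In the plane the last two steps cost $O((\log n)^3)$, which is negligible because the exponent $3/4$ in \eqref{eq:known} exceeds $1/2$. The proofs are in Appendices~\ref{pf:general}--\ref{pf:d}, and the facts on Poisson processes that they use are in Appendix~\ref{sec:poisson}.

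\begin{remark}[On Theorems \ref{thm:2} and \ref{thm:d}]
\textup{1)} The exponent $7/2$ equals $2+2\cdot\frac34$. For the uniform law, about $(\log n)^2$ dyadic rectangles near the two extreme corners are occupied, and most of them must be shifted by about $(\log n)^{3/4}$ standard deviations. The planar cost thus comes from the joint tails, which is why $\chi$ does not appear.

\textup{2)} Theorem~\ref{thm:2} does not require $\mathsf v_j\sqrt j/(\log j)^{3/4}$ to converge. If it converges to $c_2$, the theorem reads $-\log p_n(0)=(\kappa c_2^2/70+o(1))(\log n)^{7/2}$.
\end{remark}

\subsection{Spurious Dominance in Model Benchmarking}
Consider the rule that declares the first model better when $S_n\le N$. The theorems give its worst-case probability of a reversed verdict. They also limit how close two models can be if dominance is to be visible in the samples. Finally, for $d\geq3$ they determine the order of the error exponent of the hinge violation ratio.

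\begin{corollary}\label{cor}
Let $\mu$ be regular, in any coordinates.
\begin{enumerate}
\item The maximum of $\PP(S_n\le N)$ over all $\nu\succcurlyeq\mu$ equals $p_n(N)$.
\item If samples of size $n$ from $\mu'_n$ and $\nu'_n$ satisfy $\PP(S_n=0)\to1$, then
\[
\mathsf D_{\mathsf{KL}}(\mu'_n\|\mu)+\mathsf D_{\mathsf{KL}}(\nu'_n\|\mu)\ge(1-o(1))\,n^{-1}\log(1/p_n(0)).
\]
The right side has order $(\log n)^{7/2}/n$ if $d=2$ and $\kappa>0$, and order $n^{-2/d}$ if $d\ge3$.
\item Let $d\ge3$, let $\nu=\mu$ have a bounded density and sub-exponential tails, and let $h(z)=z_+$. For every $\varepsilon_0\in[0,\frac12)$,
$\PP(\varepsilon_h(\hat\mu_n,\hat\nu_n)\le\varepsilon_0)=\exp(-\Theta(n^{1-2/d}))$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The probability of spurious dominance has three regimes. It is polynomially small for one metric, quasi-polynomially small for two, and stretched-exponentially small for three or more. Dependence between two metrics enters through a single tail coefficient, while in higher dimension it enters through a variational problem over utilities. These results are asymptotic and on the logarithmic scale, and we have not evaluated the constants $c_d$. Paired samples, which arise when models answer the same prompts, and a number of metrics that grows with $n$ are natural next cases.

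\begin{thebibliography}{99}\small
\bibitem{ABCM} P. C. \'Alvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos and C. Matr\'an. A contamination model for the stochastic order. \emph{TEST} 25, 2016.
\bibitem{BDZ} E. Bolthausen, J.-D. Deuschel and O. Zeitouni. Entropic repulsion of the lattice free field. \emph{Comm. Math. Phys.} 170, 1995.
\bibitem{CM} N. Christo and M. Michelen. Comparability of random permutations in the strong Bruhat order. Preprint, 2026.
\bibitem{BCM} E. del Barrio, J. A. Cuesta-Albertos and C. Matr\'an. An optimal transportation approach for assessing almost stochastic order. In \emph{The Mathematics of the Uncertain}. Springer, 2018.
\bibitem{DZ} J.-D. Deuschel and O. Zeitouni. Limiting curves for i.i.d. records. \emph{Ann. Probab.} 23, 1995.
\bibitem{Dudley82} R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. \emph{Z. Wahrsch. Verw. Gebiete} 61, 1982.
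\bibitem{Dudley14} R. M. Dudley. \emph{Uniform Central Limit Theorems}, 2nd edition. Cambridge University Press, 2014.
\bibitem{EP} A. Elvey Price and M. Park. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371, 2026.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 1953.
\bibitem{GK} B. V. Gnedenko and V. S. Korolyuk. On the maximum discrepancy between two empirical distributions. \emph{Dokl. Akad. Nauk SSSR} 80, 1951.
\bibitem{Ham} J. M. Hammersley. A few seedlings of research. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 1972.
\bibitem{Han} Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49, 2021.
\bibitem{Hodges} J. L. Hodges. Galton's rank-order test. \emph{Biometrika} 42, 1955.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.
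\bibitem{LiShao} W. V. Li and Q.-M. Shao. Lower tail probabilities for Gaussian processes. \emph{Ann. Probab.} 32, 2004.
\bibitem{Light} B. Light. Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560, 2026.
\bibitem{MW} A. M\"uller and J. Wiesel. Almost stochastic dominance via optimal transport. arXiv:2607.28215, 2026.
\bibitem{RT} W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.} 307, 1988.
\bibitem{Rioux} G. Rioux, A. Nitsure, M. Rigotti, K. Greenewald and Y. Mroueh. Multivariate stochastic dominance via optimal transport and applications to models benchmarking. arXiv:2406.06425, 2024.
\bibitem{Shor} P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica} 6, 1986.
\bibitem{Wu} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118, 2000.
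\end{thebibliography}

\appendix

\section{Proofs of main results}

\subsection{Proof of Lemma~\ref{lem:hall}}
Join $X_i$ to $Y_j$ when $X_i\geq Y_j$. By Birkhoff's theorem, OT between the samples is attained at a permutation. So each of the three events says that this graph has a perfect matching, and $n-S_n$ is the size of a largest matching. By the deficiency form of Hall's theorem, $S_n$ is the largest excess of the size of a set of $Y$ points over its number of neighbors. These neighbors are the $X$ points in the upper set that the $Y$ points generate, which gives the formula. \qed

\subsection{Proof of Lemma~\ref{lem:scaling}}\label{pf:scaling}
The supremum defining $M$ can be restricted to finite unions of upper orthants with rational corners, so it is measurable. We use the following properties throughout.
\begin{enumerate}
\item[(a)] $m_\lambda(A)$ is nondecreasing in $\lambda1_A$ and subadditive in $A$. Monotonicity follows from Jensen's inequality, since $M$ is convex in $\xi$ and raising the intensity adds independent centered noise.
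\item[(b)] $m_\lambda$ is additive over pairwise incomparable sets. Indeed, one may optimize in each set separately and take the upper set generated by the selected atoms.
\item[(c)] If $T$ is a positive diagonal linear map followed by a translation, then $m_t(TA)=m_{t\det T}(A)$. In particular $m_t(Q)=m(t|Q|)$ for a box $Q$.
\end{enumerate}

\emph{Part 1.} Let $L^*(t)=\sup_{s\le t}m(s)/\sqrt s$. It is finite and nondecreasing, and it tends to infinity by \eqref{eq:known}. Fix an integer $k$. Every upper set contains $(\frac12,1]\times(\frac{j+1}k,1]$ and avoids $[0,\frac12)\times[0,\frac jk)$ for some $0\le j<k$. The rest of the unit square consists of two rectangles, with areas $a_j,a_j'\le\frac12$ and $a_j+a'_j=\frac12(1+\frac1k)$. For each $j$, the supremum of $\xi_t$ over the corresponding upper sets has variance at most $2t$ by \eqref{eq:conc}. Hence
\[
m(t)\le\max_j\,[m(ta_j)+m(ta'_j)]+\sqrt{2kt}\le\sqrt t\,\Big(\sqrt{1+1/k}\;L^*(t/2)+\sqrt{2k}\Big).
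\]
Thus $L^*(t)\le\sqrt{1+1/k}\,L^*(t/2)+\sqrt{2k}$ for every $k$, and $L^*(t)/L^*(t/2)\to1$.

Placing squares along the antidiagonal, (a)--(c) give $m(t)\ge\lfloor\sqrt{t/s}\rfloor\, m(s)$. So $m(t)/\sqrt t\ge(1-2^{-i})L^*(4^{-i}t)$ for every $i\geq1$, and therefore $m(t)\sim\sqrt t\,L^*(t)$. This gives the limit for each $s$. The convergence is locally uniform because $m$ is monotone and the limit is continuous.

\emph{Part 2.} First let $\mathsf n=\one/\sqrt d$, and let $E_0$ be a unit cube in $\one^\perp$. Comparable points within distance $\delta$ of $\one^\perp$ are less than $2\sqrt d\,\delta$ apart. Put $C_0=2+2\sqrt d$. Then the translates of $E_0^\delta$ along the cubic lattice of mesh $1+C_0\delta$ in $\one^\perp$ are pairwise incomparable. Define
\[
\sigma=\sup_{s>0,\ 0<\delta\le1}\frac{m_s(E_0^\delta)}{s^\alpha(1+C_0\delta)^{d-1}},\qquad c_d=\sqrt d\,\sigma .
\]
Clearly $\sigma>0$, and $\sigma<\infty$ because $m(t)\le Ct^\alpha$.

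Fix $s$ and $\delta$, and put $r=(s/t)^{1/d}$. As $t\to\infty$, any fixed neighborhood of $E$ contains at least $(\mathcal H^{d-1}(E)-o(1))(r(1+C_0\delta))^{1-d}$ pairwise incomparable translates of $rE_0^\delta$. Each contributes $m_s(E_0^\delta)$, and $r^{1-d}=(t/s)^\alpha$. Optimizing over $s$ and $\delta$ gives the lower bound.

For the upper bound, cover $E$ by finitely many translates of $rE_0$, with $r$ small and fixed, whose total area is close to $\mathcal H^{d-1}(E)$. The corresponding translates of $rE_0^\delta$ cover $E^{r\delta}$. Each contributes at most $\sigma t^\alpha r^{d-1}(1+C_0\delta)^{d-1}$. Now let $\delta\downarrow0$.

If all $\mathsf n_i>0$, a positive diagonal map $T$ of determinant one reduces the claim to the case just treated. Indeed, it multiplies the vector $\mathsf n\,\mathcal H^{d-1}(E)$ by $T^{-1}$, which leaves $g$ unchanged. If some $\mathsf n_i=0$, then $E^\delta$ is covered by $O(\delta^{2-d})$ boxes of length $O(1)$ in direction $i$ and $O(\delta)$ in the other directions. Hence $m_t(E^\delta)\le C\delta^{2-d}(t\delta^{d-1})^\alpha=Ct^\alpha\delta^{1/d}$, as required. \qed

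\subsection{Two general bounds}\label{pf:general}
In this subsection $\rho$ is any positive density, and it may depend on $n$. Positive atoms represent $Y$ points and negative atoms represent $X$ points.

\begin{lemma}\label{lem:upper}
Let $u$ be bounded, Borel and nondecreasing, and let $\delta>0$. Put $u_\pm=u(\cdot\pm\delta\one)$, $\omega=|u_+|\vee|u_-|$ and $T_s=\{u_-\le s<u_+\}$. Then $T_s\supset(\partial\{u>s\})^\delta$, and
\[
\log p_n(N)\le N\osc u-\int m_{n\rho}(T_s)\,ds+2n\int\phi(\omega)\,d\mu+\log(e^2n).
\]
\end{lemma}

\begin{proof}
If $|x-y|<\delta$, then $x-\delta\one<y<x+\delta\one$ in every coordinate. This gives the inclusion. Let $\xi=\xi_{n\rho}$ and
\[
F=\int u_-\,d\xi+\int M(\xi,T_s)\,ds,\qquad\text{so that}\qquad \E F=\int m_{n\rho}(T_s)\,ds .
\]
Adding a positive atom at $x$ raises $M(\xi,T_s)$ by an amount in $[0,1_{T_s}(x)]$. It therefore changes $F$ by an amount in $[u_-(x),u_+(x)]$. For a negative atom the signs are reversed. In both cases the change is at most $\omega(x)$ in absolute value.

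Suppose that $\xi$ has $n$ atoms of each sign and that $M(\xi,\R^d)\le N$. This has probability at least $p_n(N)/(e^2n)$. For each upper set $V$, the set $\{u_->s\}\cup(V\cap T_s)$ is an upper set. Since $\xi(\R^d)=0$, it follows that
\[
F=\int_{\inf u}^{\sup u}\big[\xi(\{u_->s\})+M(\xi,T_s)\big]\,ds\le N\osc u .
\]
Now apply Markov's inequality to $e^{-F}$ and use \eqref{eq:conc}.
\end{proof}

For the converse bound, fix an integer $k$ and suppose that the following are given for each $n$.
\begin{enumerate}
\item[(i)] A box $\BB$ with $n\mu(\BB^c)\le1$. The set of points above all of $\BB$ and the set of points below all of $\BB$ both have $\mu$-measure at least $n^{-C}$.
\item[(ii)] A positive integer $R=o(n)$ and a partition of $\BB$, up to a null set, into at most $R$ open boxes, called \emph{cells}. An upper set $U$ \emph{crosses} a cell $Q$ if $\partial U$ meets $Q$.
\item[(iii)] A function $b$ with $\int b=0$ and $\sup|b|/(n\rho)\to0$.
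\item[(iv)] Whenever $U$ crosses $Q$, a \emph{bracket}: disjoint Borel sets $A_Q(U),B_Q(U)\subset Q$ with $B_Q(U)\subset U\cap Q\subset A_Q(U)\cup B_Q(U)$. At most $k$ distinct brackets occur in each cell.
\end{enumerate}
Put $t_Q=2+2n\mu(Q)$ and $e_Q=m_{|b|}(Q)+C_k\sqrt{t_Q\log t_Q}$, where $C_k$ is a sufficiently large constant depending only on $k$.

\begin{lemma}\label{lem:lower}
Suppose that, for all large $n$, every proper upper set $U$ satisfies
\begin{equation}\label{eq:cover}
\sum_{Q\text{ crossed by }U}\big[m_{n\rho}(A_Q(U))+e_Q\big]\le\int_Ub+N+R .
\end{equation}
Then, for every fixed $\epsilon>0$,
\[
-\log p_n(N)\le(1+\epsilon+o(1))\int\frac{b^2}{4n\rho}+O(R\log n).
\]
\end{lemma}

\begin{proof}
\emph{Tilting.} Let $n'=n-3R$. Under $\mathbb Q$, let the positive and negative parts of $\xi$ be independent Poisson processes with intensities $n'\rho-b/2$ and $n'\rho+b/2$. Then $\bar\xi=\xi+b\,dx$ is centered. We can write $\xi$ as the sum of $\xi_{n'\rho-|b|/2}$ and an independent process $\xi'$, where $\xi'$ minus an independent copy of itself has the law of $\xi_{|b|}$. Subadditivity of $M$ in $\xi$, Jensen's inequality and (a) give
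\[
\E_{\mathbb Q}M(\bar\xi,A)\le m_{n\rho}(A)+m_{|b|}(Q),\qquad A\subset Q.
\]

\emph{Fixing the counts.} For a bracket $(A,B)$ of $Q$, the variable $\bar\xi(B)+M(\bar\xi,A)$ changes by at most one when an atom is added. Apply \eqref{eq:conc} to $s$ times this variable, with $s=\sqrt{(\log t_Q)/t_Q}\le1$, and use $\phi(s)\le s^2$. We find that it exceeds $m_{n\rho}(A)+e_Q$ with probability at most $t_Q^{1-C_k}$.

With probability at least $c/t_Q$, the numbers of positive and of negative atoms in $Q$ equal the integer parts of their means. If $C_k$ is large, then with probability at least $c/(2t_Q)$ this happens and none of the bracket bounds is exceeded. Let $\mathcal E$ be the event that this holds in every cell and that there are no atoms outside the cells. By independence, $-\log\mathbb Q(\mathcal E)=O(R\log n)$.

On $\mathcal E$, the number of atoms of each sign lies in $[n-6R,n-3R]$. A cell that $U$ does not cross lies inside $U$ or outside it, and so contributes at most $1$ to $\bar\xi(U)$. The set $\BB^c$ also contributes at most $1$. Hence \eqref{eq:cover} shows that, on $\mathcal E$,
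\begin{equation}\label{eq:slack}
\xi(U)=\bar\xi(U)-\int_Ub\le N+3R\qquad\text{for every upper set }U.
\end{equation}

\emph{Removing the tilt.} Let $\PP'$ be the law of $\xi_{n'\rho}$, and let $Z=d\mathbb Q/d\PP'$. By \eqref{eq:renyi}, (iii) and Taylor's formula,
\[
\log\E' Z^{1+\epsilon}=\epsilon(1+\epsilon+o(1))\int\frac{b^2}{4n\rho}.
\]
H\"older's inequality gives $\mathbb Q(\mathcal E)^{1+\epsilon}\le\PP'(\mathcal E)^\epsilon\,\E'Z^{1+\epsilon}$. So $-\log\PP'(\mathcal E)$ obeys the bound in the statement.

\emph{Completing the samples.} Condition on the numbers of atoms. There are $i,j\in[n-6R,n-3R]$ such that $X_1,\dots,X_i$ and $Y_1,\dots,Y_j$ form a configuration in $\mathcal E$ with probability at least $\PP'(\mathcal E)$. Independently, with probability at least $n^{-12CR}$, all the remaining $X$ points lie above $\BB$ and all the remaining $Y$ points lie below $\BB$.

Suppose that both events occur, and let $U$ be an upper set containing some $Y$ point. If $U$ contains one of the remaining $Y$ points, then it contains all $n$ of the $X$ points. Otherwise it contains a point of $\BB$, and hence the $n-i\ge3R$ remaining $X$ points. By \eqref{eq:slack}, $n(\hat\nu_n-\hat\mu_n)(U)\le N$ in both cases. Thus $S_n\le N$.
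\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{pf:2}
Let $\ell$ solve $e^\ell\ell^{2-2/p}=n$, so that $\ell=\log n+O(\log\log n)$. Divide all observations by $\ell^{1/p}$, and call the new density $\rho$ again. Then
\[
n\rho=\ell^2\chi_n\lambda,\qquad \lambda=e^{\ell(1-W)},\qquad\chi_n(x)=\chi(\ell^{1/p}x).
\]
The functions $\chi_n$ are bounded above and below. Off the axes they converge locally uniformly to a function $\chi_\infty$ that is constant on each quadrant. Put
\[
J=\sqrt{(\partial_1W\partial_2W)_+},\qquad L(t)=\frac{m(t)}{\sqrt t},\qquad\beta(t)=\frac12\int_0^tm(s)\frac{ds}s .
\]
We have $t\beta'(t)=m(t)/2$. By Lemma~\ref{lem:scaling} and Karamata's theorem, $\beta(t)\sim m(t)$ as $t\to\infty$. By \eqref{eq:known}, $L(\lambda)^2\le C\ell^{3/2}$ everywhere.

By homogeneity, $\int_{\{W\le v\}}J^2$ is proportional to $v^2$. In view of \eqref{eq:kappa}, the image of $J^2dx$ under $W$ is $2\kappa v\,dv$. Therefore
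\[
\mathcal I_n:=\frac{\ell^2}{16}\int_{\{W<1-2\gamma\}}L(\lambda)^2J^2\,dx=\frac\kappa8\int_{e^{2\gamma\ell}}^{e^\ell}L(t)^2(\ell-\log t)\frac{dt}t .
\]
As $j\to\infty$, $L(t)^2/t\sim\mathsf v_j^2$ uniformly for $t\in[j,j+1]$. So $\mathcal I_n$ differs from the main term of the theorem by $o(\ell^{7/2})$. The order of the sum follows from \eqref{eq:known}. It remains to prove that $-\log p_n(N_n)=\mathcal I_n+o(\ell^{7/2})$.

Fix $\epsilon\in(0,1)$ and a small $\eta>0$, and put $\delta=\eta/\ell$. On any fixed bounded set, $\lambda$ varies by a factor of at most $e^{C\eta}$ over distances $O(\delta)$. The boundary of a proper upper set is a nonincreasing curve, possibly with vertical pieces.

\medskip\noindent\textbf{Upper bound on $p_n$.}
Let $\Omega_\pm$ be the set of points of $\{W<1-2\gamma\}$, off the axes, at which all subgradients of the convex function $W$ lie in $\pm(0,\infty)^2$. These sets are open. Up to a null set, their union is $\{W<1-2\gamma,\ J>0\}$. Choose finite unions of closed squares $K_\pm\subset\Omega_\pm$ with $|\Omega_\pm\setminus K_\pm|\le\epsilon$, and put $K=K_+\cup K_-$. By compactness, the subgradients on $K$ have coordinates bounded away from zero. Convexity then gives
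\begin{equation}\label{eq:convex}
W(x)-W(y)\ge c|x-y|\qquad\text{if } y\in K_+,\ x\ge y,\quad\text{or if } y\in K_-,\ x\le y .
\end{equation}
Choose a smooth $\theta>0$ on $\R^2$ with $\int_K(\sqrt{\chi_\infty}\,\theta-J/4)^2\le\epsilon$. With $\sup\emptyset=0$, define
\[
u_0=\theta\,\frac{\beta(\lambda)}\lambda,\qquad v_+(x)=\sup_{y\in K_+,\,y\le x}u_0(y),\qquad v_-(x)=\sup_{y\in K_-,\,y\ge x}u_0(y),\qquad u=v_+-v_- .
\]
The function $u$ is nondecreasing. We apply Lemma~\ref{lem:upper} to it.

On $K$ we have $\lambda\ge n^{2\gamma+c}$, so $\sup|u|\le n^{-\gamma-c}$ and $N_n\osc u\to0$. The derivative of $\log(\beta(t)/t)$ with respect to $\log t$ tends to $-\frac12$. So if $x,y\in K$ are as in \eqref{eq:convex}, then $\log u_0(x)-\log u_0(y)\ge(c\ell-C)|x-y|\geq0$ for large $n$. Also, \eqref{eq:convex} shows that no point of $K_+$ lies below a point of $K_-$. Hence $u=\pm u_0$ on $K_\pm$, and almost everywhere on $K$,
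\begin{equation}\label{eq:grad}
\partial_iu=(\tfrac12+o(1))\,\ell\,u_0\,|\partial_iW|,\qquad i=1,2,
\end{equation}
with a uniform $o(1)$.

\emph{The variance term.} We have $\omega^2\le v_+(\cdot+\delta\one)^2+v_-(\cdot-\delta\one)^2$. By \eqref{eq:convex},
\[
\lambda(x)\,v_\pm(x)^2\le C\ell^{3/2}e^{-c\ell\operatorname{dist}(x,K_\pm)}.
\]
Thus the integral of $\lambda v_\pm^2$ outside $K_\pm$ is $o(\ell^{3/2})$. On $K_\pm$, $\lambda v_\pm^2=(1+o(1))\theta^2L(\lambda)^2$. Since $\omega\to0$ uniformly and $n\mu(W\ge2)\to0$, we get
\begin{equation}\label{eq:varterm}
2n\int\phi(\omega)\,d\mu\le e^{C\eta}\ell^2\int_K\chi_\infty\theta^2L(\lambda)^2+o(\ell^{7/2}).
\end{equation}

\emph{The gain term.} Let $K'$ be the set of points whose closed $2\delta$-ball lies in $K$. For each $s$, cut the curve $\partial\{u>s\}$ into consecutive arcs along which $\int(|dx_1|+|dx_2|)=\delta$. The open rectangles spanned by the endpoints of these arcs are pairwise incomparable and lie in $T_s$.

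Consider an arc that meets $K'$, and let $P$ be its rectangle. Both endpoints satisfy $u=s$, so \eqref{eq:grad} shows that the sides of $P$ are comparable in length. Hence $c\eta^2\le\ell^2|P|\le\eta^2$. By the Cauchy--Schwarz inequality, $\sqrt{|P|}\ge\int_{\rm arc}\sqrt{|dx_1dx_2|}$. Properties (a) and (c) and Lemma~\ref{lem:scaling} give
\[
m_{n\rho}(P)\ge(e^{-C\eta}-o(1))\,\ell\int_{\rm arc}\sqrt{\chi_\infty}\;m(\lambda)\sqrt{|dx_1dx_2|}.
\]
Sum over these arcs using (b), and integrate in $s$. The coarea formula and \eqref{eq:grad} yield
\begin{align*}
\int m_{n\rho}(T_s)\,ds&\ge(e^{-C\eta}-o(1))\,\ell\int_{K'}\sqrt{\chi_\infty}\;m(\lambda)\sqrt{\partial_1u\,\partial_2u}\\
&\geq e^{-C\eta}\,\frac{\ell^2}2\int_K\sqrt{\chi_\infty}\,\theta J\,L(\lambda)^2-o(\ell^{7/2}).
\end{align*}
Insert this and \eqref{eq:varterm} into Lemma~\ref{lem:upper}, and use
\[
\chi_\infty\theta^2-\tfrac12\sqrt{\chi_\infty}\,\theta J=(\sqrt{\chi_\infty}\,\theta-J/4)^2-J^2/16 .
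\]
For $\eta$ small and $n$ large we obtain $\log p_n(N_n)\le-\mathcal I_n+C\epsilon\ell^{7/2}$, with $C$ independent of $\epsilon$.

\medskip\noindent\textbf{Lower bound on $p_n$.}
Let $\BB$ be a fixed centered square containing $\{W\le2\}$. It satisfies (i).

\emph{The drift.} There is a smooth field $a=(a_1,a_2)$ with positive coordinates such that, for large $n$,
\begin{equation}\label{eq:a}
4a_1a_2\ge(1+\epsilon)^2\chi_n\ \text{ on }\BB,\qquad\int_\BB\Big|\frac{(a\cdot\nabla W)^2}{\chi_\infty}-J^2\Big|\le C\epsilon,
\end{equation}
with $C$ independent of $\epsilon$. To construct it, let $e^{2v}=(|\partial_2W|+s)/(|\partial_1W|+s)$. As $s\downarrow0$, $\frac14(e^v\partial_1W+e^{-v}\partial_2W)^2$ converges boundedly to $J^2$ on $\BB$. Fix a small $s$ and mollify the locally bounded function $v$. Then take $a=\frac12\sqrt{\bar\chi}\,(e^v,e^{-v})$. Here $\bar\chi$ is smooth, lies between $(1+3\epsilon)\chi_\infty$ and $4\max\chi$, equals the larger value close to the axes, and equals the smaller value outside a sufficiently thin neighborhood of them.

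Put $t_0=\ell\vee n^{2\gamma-\epsilon}$ and
\[
\Psi=\ell\,(\beta(\lambda)-\beta(t_0))_+\,a,\qquad b=-\operatorname{div}\Psi=\frac{\ell^2}2m(\lambda)\big[a\cdot\nabla W+O(1/\ell)\big]1_{\{\lambda>t_0\}}.
\]
The field $\Psi$ is Lipschitz and supported in $\BB$. Since $t_0\to\infty$ and $m(t)=o(t)$, condition (iii) holds. By \eqref{eq:a},
\begin{equation}\label{eq:cost}
\int\frac{b^2}{4n\rho}=\frac{\ell^2}{16}\int_{\{\lambda>t_0\}}L(\lambda)^2\frac{(a\cdot\nabla W)^2}{\chi_\infty}+o(\ell^{7/2})\le\mathcal I_n+C\epsilon\ell^{7/2}.
\end{equation}
For a proper upper set $U$, define
\[
\mathcal F(U)=\ell\int_{\partial U\cap2\BB}\beta(\lambda)\,\big(a_2|dx_1|+a_1|dx_2|\big).
\]
The divergence theorem gives $\int_Ub=\int_{\partial U}(\Psi_2|dx_1|+\Psi_1|dx_2|)$. The length of $\partial U\cap2\BB$ is bounded uniformly in $U$. So for large $n$,
\begin{equation}\label{eq:flux}
\mathcal F(U)\le\int_Ub+O(\ell\beta(t_0))\le\int_Ub+N_n+\ell^2 .
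\end{equation}

\emph{Cells and brackets.} Partition $\BB$ into $O(\ell^2)$ equal squares with side between $\delta/2$ and $\delta$. Subdivide each of these cells by a $k'\times k'$ grid, with $k'$ fixed. If $U$ crosses $Q$, then $\partial U\cap Q$ is an arc; let $\Delta_1,\Delta_2$ be its horizontal and vertical extents. Let $A_Q(U)$ be the intersection of $Q$ with a closed grid rectangle that contains the arc and has sides at most $\Delta_i+2\delta/k'$. Let $B_Q(U)=(U\cap Q)\setminus A_Q(U)$. This is a union of connected components of $Q\setminus A_Q(U)$, so (iv) holds with $k$ depending only on $k'$.

Write $\lambda_Q$ and $\chi_Q$ for the suprema of $\lambda$ and $\chi_n$ on $Q$. The set $U$ crosses $O(\ell)$ cells. Those with $\lambda_Q<\ell$ contribute $O(\ell)$ each to the left side of \eqref{eq:cover}. If $\lambda_Q\ge\ell$, then
\[
e_Q\le m\big(Cm(\lambda_Q)\big)+O\big(\sqrt{\lambda_Q\log\lambda_Q}\big)=o(m(\lambda_Q))
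\]
uniformly in $Q$, by \eqref{eq:known}. Also $|A_Q(U)|\le\Delta_1\Delta_2+8\delta^2/k'$. So Lemma~\ref{lem:scaling} gives, for these cells,
\begin{equation}\label{eq:cell}
m_{n\rho}(A_Q(U))+e_Q\le m(\lambda_Q)\Big[\ell\sqrt{\chi_Q\Delta_1\Delta_2}+\frac{C\eta}{\sqrt{k'}}+o(1)\Big].
\end{equation}
By \eqref{eq:a} and the inequality $2\sqrt{a_1a_2\Delta_1\Delta_2}\le a_2\Delta_1+a_1\Delta_2$, the first terms in \eqref{eq:cell} sum to at most $(e^{C\eta}+o(1))(1+\epsilon)^{-1}\mathcal F(U)$.

For the other terms, note that the $\delta$-neighborhood of a crossed cell contains an arc of $\partial U$ of length $\delta$, and that these neighborhoods have bounded overlap. Hence the sum of $m(\lambda_Q)$ over crossed cells with $\lambda_Q\geq\ell$ is at most $C\eta^{-1}\mathcal F(U)$, where $C$ depends on $a$. Choose $\eta$ small and then $k'$ large. The left side of \eqref{eq:cover} is then at most $\mathcal F(U)+O(\ell^2)$, uniformly in $U$.

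By \eqref{eq:flux}, condition \eqref{eq:cover} holds with $R=O(\ell^2)$. Lemma~\ref{lem:lower} and \eqref{eq:cost} give $-\log p_n(N_n)\le\mathcal I_n+C\epsilon\ell^{7/2}+O(\ell^3)$. Letting $\epsilon\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:d}}\label{pf:d}
Write points of $\R^d$ as $z+s\one$ with $z\in\R^{d-1}\times\{0\}$, and call $z$ the \emph{projection} of the point. These coordinates have Jacobian one. A proper upper set has the height function $f_U(z)=\inf\{s:z+s\one\in U\}$, which is $1$-Lipschitz for the maximum norm. Its boundary is the graph $\Gamma_U(z)=z+f_U(z)\one$. At points of differentiability, the normal $q=(-\nabla f_U,\,1+\sum_i\partial_if_U)$ satisfies $q\ge0$ and $q\cdot\one=1$, and $d\mathcal H^{d-1}=|q|\,dz$. Put
\[
\mathcal A(U)=\int_{\partial U}\rho^\alpha g(\mathsf n)\,d\mathcal H^{d-1}=\int\rho(\Gamma_U(z))^\alpha g(q(z))\,dz .
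\]
This is finite, since $W(z+s\one)\ge c|z|^p$. By the coarea formula, $G(u)=\int_{\inf u}^{\sup u}\mathcal A(\{u>s\})\,ds$ for $u\in\mathcal U$. We first pass from flat to curved boundaries.

\begin{lemma}\label{lem:local}
Let $U$ be a proper upper set.
\begin{enumerate}
\item For every $\delta>0$, $\liminf_n n^{-\alpha}m_{n\rho}((\partial U)^\delta)\ge c_d\mathcal A(U)$.
\item For every compact $K$ and every $\epsilon>0$, there is an open set $O\supset K\cap\partial U$ such that $\limsup_n n^{-\alpha}m_{n\rho}(O)\le c_d\mathcal A(U)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=c_d\,\rho(\Gamma_U)^\alpha g(q)$. Almost every $z$ is a Lebesgue point of $F$ at which $f_U$ is differentiable. For such a $z$, let $D$ be the closed ball of radius $r$ around $z$. Let $E$ be the part of $q(z)^\perp$ that projects onto the closed unit ball. Fix $\epsilon'\in(0,1)$.

For part 2, take $\delta'$ small and then $r$ small. The open set $O_D=\Gamma_U(z)+rE^{\delta'}$ then contains the graph over $D$. By Lemma~\ref{lem:scaling} and continuity of $\rho$, it also satisfies $\limsup n^{-\alpha}m_{n\rho}(O_D)\le\int_D(F+\epsilon')$. Let $D_0$ be a closed ball containing the projection of $K$. By Vitali's theorem, finitely many disjoint such balls $D\subset D_0$ cover all of $D_0$ except a set of measure $\epsilon'$. Cover the remainder by finitely many cubes of total volume at most $2\epsilon'$. The graph over a cube of side $r$ lies in an open box of side $Cr$, which contributes at most $Cn^\alpha r^{d-1}$. Let $O$ be the union of these boxes and of the sets $O_D$. By (a), the upper limit is at most $c_d\mathcal A(U)+(|D_0|+C)\epsilon'$.

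For part 1, assume also that $F(z)>0$, so that all $q_i(z)>0$. Put $T_D=\Gamma_U(z)+r((1-\epsilon')E)^{\delta'}$. For $\delta'$ small and then $r$ small, $T_D$ lies in $(\partial U)^\delta$, it projects into the ball of radius $(1-\epsilon'/2)r$ around $z$, and
\[
\liminf_n n^{-\alpha}m_{n\rho}(T_D)\ge(1-\epsilon')^d\int_DF .
\]
Suppose that $x\in T_D$, that $y\ge x$, and that $y$ projects to $\partial D$. Then $q\cdot(y-x)\ge c\epsilon'r$, with $c$ depending on $q(z)$. The height of $y$ above the tangent hyperplane is therefore at least $(c\epsilon'-\delta')r$, whereas the height of the graph over $D$ is $o(r)$. So $y\in U$ if $\delta'$ and $r$ are small. Likewise, if $y\le x$ and $y$ projects to $\partial D$, then $y\notin U$.

It follows that $T_D$ and $T_{D'}$ are incomparable when $D$ and $D'$ are disjoint. Indeed, an increasing segment from $T_D$ to $T_{D'}$ would be in $U$ when its projection leaves $D$, and outside $U$ when its projection later enters $D'$. Apply Vitali's theorem to $\{F>0\}$, use (b), and let $\epsilon'\downarrow0$.
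\end{proof}

Next we construct the drift by duality. Fix $\theta\in(\frac12,\alpha)$, which is possible because $d\ge3$. Put
\[
\psi=e^{-\theta W},\qquad\Phi(U)=\int\psi(\Gamma_U(z))\,dz=-\int_U\partial_\one\psi .
\]
Since $|\nabla W|\le C(1+W)$ and $2\theta>1$, we have $\int(\partial_\one\psi)^2/\rho<\infty$. Also $\rho^\alpha/\psi\to0$ at infinity. Write $\sd$ for the standard deviation under $\mu$. The inequality $g(\nabla u)\le\partial_\one u$ and integration by parts give
\[
G(u)\le C\int\psi\,\partial_\one u\le C\sd(u),\qquad u\in\mathcal U.
\]
Hence $I(\tau)<\infty$. Optimizing over positive multiples of $u$ gives the stated formula for $I(0)$, shows that $I(0)>0$, and yields
\begin{equation}\label{eq:poincare}
c_dG(u)-\tau\osc u\le2\sqrt{I(\tau)}\,\sd(u),\qquad u\in\mathcal U .
\end{equation}

\begin{lemma}\label{lem:dual}
For every $\epsilon>0$ there is a bounded function $\zeta$ with $\int\zeta\,d\mu=0$ and $\int\zeta^2d\mu\le4I(\tau)$ such that every proper upper set satisfies
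\[
\int_U\zeta\,d\mu+\epsilon\Phi(U)+\tau\ge c_d\mathcal A(U).
\]
\end{lemma}

\begin{proof}
Since $g$ is concave, so is the functional $\mathcal G(u)=c_dG(u)-\tau\osc u-\epsilon\int\psi\,\partial_\one u$ on $\mathcal U$. Choose $r$ such that $c_d\rho^\alpha\le\epsilon\psi$ outside $[-r,r]^d$. Given $u$, let $\bar u$ be its truncation to the interval $[u(-r\one),u(r\one)]$. Then $\bar u=u$ on $[-r,r]^d$, so by \eqref{eq:poincare},
\[
\mathcal G(u)\le c_dG(\bar u)-\tau\osc\bar u\le2\sqrt{I(\tau)}\,\sd(\bar u).
\]
The function $\bar u$ attains its maximum on $\{x\ge r\one\}$ and its minimum on $\{x\le-r\one\}$. Both sets have positive measure, so $\osc\bar u\le C_r\sd(\bar u)$.

Let $\mathcal Z$ be the set of centered $\zeta\in L^2(\mu)$ with $\|\zeta\|_2\le2\sqrt{I(\tau)}$ and $\|\zeta\|_\infty\le2C_r\sqrt{I(\tau)}$. It is convex and weakly compact. It contains $\zeta_u=2\sqrt{I(\tau)}\,(\bar u-\int\bar u\,d\mu)/\sd(\bar u)$, which we read as $0$ if $\bar u$ is constant. Both $\bar u$ and $u-\bar u$ are nondecreasing functions of $u$, so their covariance is nonnegative. Hence
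\[
\int\zeta_u\,u\,d\mu\ge2\sqrt{I(\tau)}\,\sd(\bar u)\ge\mathcal G(u).
\]
The expression $\int\zeta u\,d\mu-\mathcal G(u)$ is affine and weakly continuous in $\zeta\in\mathcal Z$, and convex in $u\in\mathcal U$. By the minimax theorem \cite{Fan}, the maximum over $\zeta$ and the infimum over $u$ commute. So one $\zeta\in\mathcal Z$ satisfies $\int\zeta u\,d\mu\ge\mathcal G(u)$ for all $u\in\mathcal U$. Apply this to $u(z+s\one)=\min\{1,(s-f_U(z))_+/\delta\}$, and let $\delta\downarrow0$ using dominated convergence.
\end{proof}

\noindent\textbf{Upper bound on $p_n$.}
Let $u\in\mathcal U$ have mean zero, and apply Lemma~\ref{lem:upper} to $n^{-1/d}u$. By Fatou's lemma and Lemma~\ref{lem:local}(1),
\[
\limsup_n\frac{\log p_n(\tau n^\alpha)}{n^{1-2/d}}\le\tau\osc u-c_dG(u)+\int(|u_+|\vee|u_-|)^2d\mu .
\]
Let $\delta\downarrow0$ and optimize over $u$. The right side becomes $-I(\tau)$.

\medskip\noindent\textbf{Lower bound on $p_n$.}
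\emph{The drift.} Fix $\epsilon>0$, take $\zeta$ from Lemma~\ref{lem:dual}, and put
\[
b=n^\alpha\big[\zeta\rho-3\epsilon\,\partial_\one(\psi-n^{-2\theta/d})_+\big].
\]
The second term is supported on $\{W\le\frac2d\log n\}$. There $|\partial_\one\psi|/\rho\le Cn^{2(1-\theta)/d}\log n=o(n^{1/d})$, so (iii) holds. Moreover, with $C$ independent of $\epsilon$,
\begin{equation}\label{eq:costd}
\int\frac{b^2}{4n\rho}\le n^{1-2/d}\big(\sqrt{I(\tau)}+C\epsilon\big)^2 .
\end{equation}
Let $H(U)=\int_U\zeta\,d\mu+2\epsilon\Phi(U)+\tau$. By Lemma~\ref{lem:dual}, $H(U)>c_d\mathcal A(U)\ge0$. Since $\psi(z+s\one)\le e^{-c|z|^p}$, truncating $\psi$ lowers $\Phi(U)$ by at most $Cn^{-2\theta/d}(\log n)^d$. Hence, uniformly over proper upper sets,
\begin{equation}\label{eq:fluxd}
n^\alpha\big[H(U)+\epsilon\Phi(U)\big]\le\int_Ub+\tau n^\alpha+O\big(n^{\alpha-2\theta/d}(\log n)^d\big).
\end{equation}

Let $\BB=[-r_n,r_n]^d$, where $r_n=\lceil C(\log n)^{1/p}\rceil$ and $C$ is large enough for (i). The cells are a central cube $Q_0=(-r,r)^d$, with $r$ a fixed integer, and the remaining $O((\log n)^d)$ unit lattice cubes.

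\emph{Outer cells.} For a unit cube $Q$, use the single bracket $A=Q$, $B=\emptyset$. Since $|b|\le n\rho$ and $\alpha>\frac12$,
\[
m_{n\rho}(Q)+e_Q\le C\,n^\alpha\sup_Q\rho^\alpha+C'_k,
\]
where $C$ depends only on $d$, and $C_k'$ only on $d$ and $k$. If $U$ crosses $Q$, then the part of $\partial U$ in the unit neighborhood $Q^1$ has a projection of measure at least $c$. These neighborhoods have bounded overlap, so the sum of $\inf_{Q^1}\psi$ over crossed cubes is at most $C\Phi(U)$. Since $\theta<\alpha$, the ratio $\sup_Q\rho^\alpha/\inf_{Q^1}\psi$ tends to zero as $Q$ goes to infinity. We can therefore fix $r$, independently of $k$, so that the outer cells contribute at most $\epsilon n^\alpha\Phi(U)+O((\log n)^d)$ to the left side of \eqref{eq:cover}.

\emph{The central cell.} By the Arzel\`a--Ascoli theorem, the height functions whose graphs meet $\bar Q_0$ form a compact set under locally uniform convergence. By dominated convergence, $H$ is continuous on this set. For each such $U$, Lemma~\ref{lem:local}(2) gives an open set $O\supset\bar Q_0\cap\partial U$ and a number $H_0$ with
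\[
\limsup_n n^{-\alpha}m_{n\rho}(O)<H_0<H(U).
\]
If $f_V$ is sufficiently close to $f_U$, then $H(V)>H_0$, and $V$ agrees with $U$ on the compact set $\bar Q_0\setminus O$. So $A=O\cap Q_0$ and $B=(U\cap Q_0)\setminus O$ form a bracket for $V$. Finitely many of these neighborhoods cover the compact set, which gives (iv). Also $e_{Q_0}=O(n^{\alpha^2}+\sqrt{n\log n})=o(n^\alpha)$. Therefore, for large $n$ and every $V$ that crosses $Q_0$,
\[
m_{n\rho}(A_{Q_0}(V))+e_{Q_0}\le n^\alpha H(V).
\]

Add the two contributions, recalling that $H(U)>0$ whether or not $U$ crosses $Q_0$. By \eqref{eq:fluxd}, condition \eqref{eq:cover} holds with $N=\tau n^\alpha$ and $R=O(n^{\alpha-2\theta/d}(\log n)^d)$. Since $\theta>\frac12$, we have $R\log n=o(n^{1-2/d})$. Lemma~\ref{lem:lower} and \eqref{eq:costd} give
\[
\limsup_n\frac{-\log p_n(\tau n^\alpha)}{n^{1-2/d}}\le(1+\epsilon)\big(\sqrt{I(\tau)}+C\epsilon\big)^2.
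\]
Letting $\epsilon\downarrow0$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}
For part 1, couple each $Y_i$ with some $Y_i'\le Y_i$ of law $\mu$. By Lemma~\ref{lem:hall}, replacing $Y_i$ by $Y'_i$ cannot increase $S_n$. Equality holds at $\nu=\mu$.

For part 2, apply the inequality $\mathsf D_{\mathsf{KL}}(\mathbb Q\|\PP)\ge\mathbb Q(\mathcal E)\log(1/\PP(\mathcal E))-\log2$ to the two joint laws of the samples and to $\mathcal E=\{S_n=0\}$. The term $\log 2$ is negligible, since $p_n(0)\le1/(n+1)$ by \eqref{eq:GK} applied to one coordinate.

For part 3, the probability is at least $p_n(0)$, so Theorem~\ref{thm:d} gives one direction. For the other, put $\Delta=\frac1n\sum_i\one\cdot(X_i-Y_i)$ and $\mathsf W=\OT_{\bar h}(\hat\mu_n,\hat\nu_n)$. Since $2z_+=|z|+z$, the event in question is $\{\Delta\ge(1-2\varepsilon_0)\mathsf W\}$. For small $c$, the points within distance $cn^{-1/d}$ of the first sample have $\mu$-measure at most $\frac14$. By Hoeffding's inequality, $\mathsf W\ge cn^{-1/d}/2$ with probability at least $1-e^{-n/8}$. By Bernstein's inequality, $\PP(\Delta\ge c'n^{-1/d})\le\exp(-c''n^{1-2/d})$. \qed

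\section{Two Facts on Poisson Processes}\label{sec:poisson}

We view a signed Poisson process as a Poisson process on $\R^d\times\{+,-\}$. Let its intensity measure $\Lambda$ be finite, and let $D_zF$ be the change in a functional $F$ when an atom is added at $z$. If $|D_zF|\le\omega(z)$ for a bounded deterministic function $\omega$, then
\begin{equation}\label{eq:conc}
\log\E\,e^{F-\E F}\le\int\phi(\omega)\,d\Lambda,\qquad\var(F)\le\int\omega^2\,d\Lambda .
\end{equation}
This follows by Herbst's argument from Wu's inequality \cite{Wu},
\[
\operatorname{Ent}(e^F)\le\E\Big[e^F\int\Upsilon(D_zF)\,\Lambda(dz)\Big],\qquad\Upsilon(y)=ye^y-e^y+1.
\]
Indeed, $\Upsilon(y)\le\Upsilon(w)$ whenever $|y|\le w$. So for $s>0$,
\[
\frac d{ds}\Big(\frac1s\log\E e^{sF}\Big)\le\frac1{s^2}\int\Upsilon(s\omega)\,d\Lambda=\frac d{ds}\Big(\frac1s\int\phi(s\omega)\,d\Lambda\Big).
\]
Integrating over $(0,1]$ gives the first bound in \eqref{eq:conc}. Applying it to $sF$ and letting $s\downarrow0$ gives the second.

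Finally, let $Z$ be the density of the Poisson law with intensity $r\Lambda$ relative to the one with intensity $\Lambda$, where $r$ is positive and bounded. Then $Z=e^{-\int(r-1)d\Lambda}\prod_zr(z)$, the product being over the atoms. The Laplace functional gives
\begin{equation}\label{eq:renyi}
\log\E Z^{s}=\int\big(r^s-1-s(r-1)\big)\,d\Lambda,\qquad s>1 .
\end{equation}

\end{document}
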